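\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\re}{Re}
\newcommand{\HH}{\mathcal H}
\newcommand{\EE}{\mathcal E}
\newcommand{\VV}{\mathcal V}
\newcommand{\CC}{\mathbb C}
\newcommand{\hB}{\widehat B}
\newcommand{\hK}{\widehat K}

\title{\bf Exponential Stabilization of Weakly Coupled Systems\\ by Partial Feedback with Higher Time Derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
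We consider $N$ copies of a second order evolution equation, coupled by a constant matrix and driven by fewer than $N$ interior or boundary controls. For symmetric couplings, velocity damping is known never to give exponential stability. We show that a feedback with finitely many higher time derivatives does, in a space where the indirectly controlled components are smoother. The feedback uses only signals from the control region. We assume that the damped scalar equation is exponentially stable, together with a necessary uniqueness condition, which reduces to Kalman's rank condition for waves and plates with interior control. The feedback is explicit if the coupling matrix is symmetric positive semi-definite, or if there is one control and the matrix has non-negative spectrum. For any other real matrix it suffices to add a finite-dimensional compensator. With one interior control under geometric control, we also treat different speeds and strong couplings, provided that at each frequency the system has positive spectrum and satisfies Kalman's condition. The state space is optimal for bounded control operators, and with one control the order of the feedback cannot in general be lowered.
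\end{abstract}

{\small\it Keywords. coupled wave equations, indirect damping, exponential stabilization, Kalman's rank condition}

\section{Introduction and the main result}

Let $H_1\subset H_0$ be complex Hilbert spaces of infinite dimension, with dense and compact embedding. Let $L$ be the positive self-adjoint operator in $H_0$ defined by the inner product of $H_1$. We write $H_k=D(L^{k/2})$ and $\HH_k=(H_k)^N$, and we fix an orthonormal basis of $H_0$ with $L\phi_n=\mu_n\phi_n$. Let $g$ be a bounded operator from $H_1$ into a Hilbert space $Z$, with adjoint $g^*:Z\to H_{-1}$. Typical choices are the restriction to a subdomain and the trace on the boundary. Both $L$ and $g$ act on vectors componentwise. Our basic hypothesis is:
\begin{equation}\tag{S}
u''+Lu+g^*gu'=0\quad\text{is exponentially stable in } H_1\times H_0 .
\end{equation}
Given a real matrix $A$ of order $N$ and a real $N\times m$ matrix $B$ of rank $m$, we want to stabilize
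\begin{equation}\label{sys}
U''+LU+AU=Bg^*v,\qquad v(t)\in Z^m,
\end{equation}
by a \emph{local} feedback, meaning one that uses only the signal $gU$.

The usual choice is $v=-gB^TU'$. With $D=BB^T$ it gives
\begin{equation}\label{old}
U''+LU+AU+Dg^*gU'=0 .
\end{equation}
Let $A$ be symmetric positive semi-definite. Li and Rao \cite{LR} proved that \eqref{old} is never exponentially stable in the energy space if $m<N$. Rao and Zhang \cite{RZ} proved that its strong solutions decay at least like $t^{-1/(2+2r)}$. They assume scalar exponential stability, Kalman's rank condition
\begin{equation}\label{kal}
\rank(B,AB,\dots,A^{N-1}B)=N,
\end{equation}
smallness of $AD-DA$, and a bound $\|gu\|\le C\|u\|_{H_1}^r\|u\|_{H_0}^{1-r}$. They point out the contrast with finite dimension, where \eqref{kal} yields exponential decay. They also ask what can be done for non-symmetric matrices, different speeds and strong couplings.

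We show that exponential decay is restored by changing the feedback. Condition \eqref{kal} is equivalent to the existence of matrices $E$ and $K$ such that
\begin{equation}\label{comm}
EB=0,\qquad EA-AE=I-BK .
\end{equation}
The matrix $E$ is nilpotent, so $e^{cE\partial_t}=\sum_kc^kE^k\partial_t^k/k!$ is a differential operator. Our main result for symmetric positive semi-definite $A$ is the following. \emph{If {\rm(S)} holds and \eqref{old} has no undamped oscillation, then
\begin{equation}\label{new}
U''+LU+AU+Dg^*g\,e^{cE\partial_t}U'=0
\end{equation}
is exponentially stable for every small $c>0$, in the space where a component reached through $k$ couplings has $k$ additional derivatives.} For two equations, \eqref{new} adds to the damping a small multiple of the acceleration of the uncontrolled component. The energy then decays exponentially for all the initial data covered by \cite{RZ}.

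Section 2 also gives versions for arbitrary real $A$, with a finite-dimensional compensator, and for different speeds and strong couplings, with one interior control. These results answer the questions of \cite{RZ} as stabilization problems, under the hypotheses stated there. They do not decide the stability of \eqref{old} itself in those cases.

Indirect damping goes back to Russell \cite{R93}. Polynomial rates for two weakly coupled equations were obtained in \cite{ACK,A02,LiuRao}. Exponential decay is known for two waves coupled through the velocities \cite{AWY,GKMW}, and for uncoupled waves of distinct speeds with a common interior damper \cite{Teb}.

Spaces of graded regularity come from controllability theory. Alabau-Boussouira \cite{A13} used them for cascades. Kalman conditions for controllability are proved by Liard and Lissy \cite{LL}, by Cui, Laurent and Wang \cite{CLW}, whose space is built on the Brunovsk\'y form as ours is, and in dimension one by Avdonin and de Teresa \cite{AT}. For distinct speeds, see \cite{Niu}. When exact controllability is available, the Gramian methods of \cite{Sle,Kom} give exponentially stabilizing feedbacks; see also the F-equivalence approach \cite{HL}. Such feedbacks use the state in the whole domain and require the solution of an operator equation. We know of no earlier local feedback that stabilizes \eqref{sys} exponentially with $m<N$ in several space dimensions.

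Some of our tools have classical ancestors. Moving all poles by a small amount is the low-gain idea of Lin and Saberi \cite{LS}. For $m=1$, \eqref{comm} describes a Calogero--Moser pair \cite{Wil}. Our formula for one control is of Ackermann's type and involves the derivative of the characteristic polynomial, as does Leray's multiplier for hyperbolic equations. The compensator is a standard construction \cite{JN} once only finitely many modes remain unstable. The new step is Proposition \ref{aux}, which embeds the closed loop in a larger system where \emph{every} equation carries a global damping of strength $c$.

Section 2 contains the theorems and some lemmas, and Section 3 the proofs. Examples follow in Section 4. Section 5 deals with optimality.

\section{Exponential stability and preliminaries}

Put $\VV_0=\{0\}$ and $\VV_k=\Ran(B,AB,\dots,A^{k-1}B)$. Under \eqref{kal}, let $\kappa\le N-m+1$ be the least integer with $\VV_\kappa=\CC^N$. Let $Q_k$ be the orthogonal projection onto $\VV_k^\perp$. The state space $X$ is defined by the norm
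\begin{equation}\label{X}
\|(U,V)\|_X^2=\sum_{k=0}^{\kappa-1}\big(\|Q_kU\|_{\HH_{k+1}}^2+\|Q_kV\|_{\HH_k}^2\big).
\end{equation}
Thus $\HH_\kappa\times\HH_{\kappa-1}\subset X\subset\HH_1\times\HH_0$.

A solution in $X$ consists of $x=(U,U')\in C([0,\infty);X)$ and $v\in L^2_{\rm loc}([0,\infty);Z^m)$ that satisfy the equation when tested against each $\phi_n$. Feedback laws are understood as distributions in $t$. We use the Fattorini--Hautus uniqueness condition
\begin{equation}\tag{U}
\lambda\in\CC,\quad \Phi\in\HH_2,\quad (L+A^T)\Phi=\lambda\Phi,\quad gB^T\Phi=0\qquad\Longrightarrow\qquad\Phi=0 .
\end{equation}
It implies \eqref{kal}, and is often equivalent to it (Lemma \ref{lemU}).

\begin{theorem}\label{T1}
Assume {\rm(S)} and {\rm(U)}, and consider \eqref{sys} in one of the following cases.
\begin{enumerate}
\item[\rm(a)] $A$ is symmetric positive semi-definite, $E$ is given by Lemma \ref{lemE}, and
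\[
v=-gB^Te^{cE\partial_t}U'.
\]
\item[\rm(b)] $B=b$ is a single column, the eigenvalues of $A$ are real and non-negative, and
\[
v=-g\,\ell\,\chi'(A-c\partial_t)\,U'.
\]
Here $\chi(z)=\det(z-A)$, and $\ell$ is the last row of $(b,Ab,\dots,A^{N-1}b)^{-1}$.
\end{enumerate}
Let $0<\theta<1/2$. For every sufficiently small $c>0$, each $x_0\in X$ gives rise to a unique solution, and
\begin{equation}\label{decay}
\|x(t)\|_X+\|v\|_{L^2(t,\infty;Z^m)}\le C_c\,e^{-\theta ct}\|x_0\|_X,\qquad t\ge0 .
\end{equation}
\end{theorem}

\begin{theorem}\label{T2}
Assume {\rm(S)}, and let $A$ be any real matrix.

If {\rm(U)} holds, there are $c>0$, an integer $d$, and bounded linear maps $P_1:\CC^d\to\CC^d$, $P_2:Z^N\to\CC^d$, $P_3:\CC^d\to Z^m$ such that \eqref{sys} with
\begin{equation}\label{dyn}
v=-gB^Te^{cE\partial_t}U'+P_3\xi,\qquad \xi'=P_1\xi+P_2(gU)
\end{equation}
is well posed and exponentially stable in $X\times\CC^d$.

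If {\rm(U)} fails, there is an initial state with finitely many modes that no control drives to zero as $t\to\infty$, even weakly.
\end{theorem}

For the third theorem, $\Omega$ is a smooth bounded connected domain and $L$ is the Dirichlet Laplacian $-\Delta$. The operator $g$ is the restriction to an open set $\omega\subset\Omega$. We assume that $\omega\supset O\cap\Omega$, where $O$ is an open neighborhood of $\overline{\omega_0}$ and, for some $\tau>0$,
\begin{equation}\label{obs}
\|w\|_{L^2(\Omega)}^2\le C\int_0^\tau\|e^{it\sqrt L}w\|_{L^2(\omega_0)}^2\,dt,\qquad w\in L^2(\Omega).
\end{equation}
This holds if the open set $\omega_0\subset\Omega$ satisfies the geometric control condition of \cite{BLR}. Let
\[
M(\mu)=M_0(\mu)+A,\qquad M_0(\mu)=\diag\big(\rho_1(\sqrt\mu)^2,\dots,\rho_N(\sqrt\mu)^2\big),
\]
where the $\rho_j$ are positive $C^1$ functions on $[\sqrt{\mu_1},\infty)$ with $\inf\rho_j'>0$.

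\begin{theorem}\label{T3}
In this setting, suppose that for every $\mu\in\sigma(L)$ the eigenvalues of $M(\mu)$ are real and positive, and that $(M(\mu),b)$ satisfies Kalman's condition for a fixed column $b$. Define $\chi_\mu$ and $\ell_\mu$ from this pair as in Theorem \ref{T1}{\rm(b)}, and put $q(\mu,s)=\ell_\mu\chi_\mu'(M(\mu)-s)$. Then the conclusion of Theorem \ref{T1} holds for
\[
U''+M(L)U=b\,g^*v,\qquad v=-g\,q(L,c\partial_t)U',
\]
in the space $X$ defined by \eqref{Xgen}. This space is continuously embedded in the energy space $D(M_0(L)^{1/2})\times\HH_0$. It consists exactly of the finite energy states that an $L^2$ control can bring to rest in finite time.
\end{theorem}

\begin{remark}
(i) In Theorem \ref{T1} the coefficients of the feedback depend only on $A$, $B$ and $c$. The operators $L$ and $g$ affect only how small $c$ must be. There is no smallness condition on $A$ or $AD-DA$, and no regularity condition on $g$. Jordan blocks are allowed in (b).

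(ii) For symmetric positive semi-definite $A$, condition (U) says that \eqref{old} has no undamped oscillation. This is the property for which \cite{RZ} uses the smallness of $AD-DA$.

(iii) The negative result of \cite{LR} rests on the compactness of the coupling in the energy space. For $m<N$ the coupling is not compact in $X$.

(iv) Theorem \ref{T3} covers different speeds, with $\rho_j(k)=a_jk$, and hinged plates, with $\rho_j(k)=k^2$. After diagonalization it also covers couplings $A_1L^\beta$ with $\beta>0$ and $A_1$ symmetric positive semi-definite. Its feedback is in general a function of $L$. For the chains of Example \ref{exspeed} it is a differential operator, hence local.
\end{remark}

We begin with two algebraic lemmas.

\begin{lemma}\label{lemE}
Condition \eqref{kal} holds if and only if \eqref{comm} has a solution. In that case $E$ and $K$ can be chosen real, with $\Ker E^k=\VV_k$ for all $k$. We always make such a choice.
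\end{lemma}

\begin{proof}
Assume \eqref{kal}. Brunovsk\'y's theorem \cite{Bru} provides a real matrix $A_0=A+BF$ and a real basis $e_{j,k}$, $1\le j\le m$, $0\le k<\kappa_j$, such that the $e_{j,0}$ span $\Ran B$ and $A_0e_{j,k}=e_{j,k+1}$, with $e_{j,\kappa_j}=0$. The space $\VV_k$ is the same for $A$ and $A_0$, so it is spanned by the $e_{j,i}$ with $i<k$. Set
\[
Ee_{j,0}=0,\qquad Ee_{j,k}=(k-\kappa_j)e_{j,k-1}\quad(1\le k<\kappa_j).
\]
Then $\Ker E^k=\VV_k$. The commutator $[E,A_0]$ fixes $e_{j,k}$ for $k\ge1$, and multiplies $e_{j,0}$ by $1-\kappa_j$. Since $[E,A]=[E,A_0]+BFE$, the range of $I-[E,A]$ lies in $\Ran B$.

Conversely, \eqref{comm} gives $E\VV_{k+1}\subset\VV_k$ by induction. So $E$ and $A$ act on $\CC^N/\VV_N$, where their commutator is the identity. Taking the trace shows that this quotient is zero.
\end{proof}

\begin{lemma}\label{lemone}
Let the real pair $(M,b)$ satisfy Kalman's condition, and let $M$ have real eigenvalues $\lambda_1,\dots,\lambda_N$, counted with multiplicity. Define $\chi$ and $\ell$ from this pair as above. Define $E$, and the rows $T_j$ of a matrix $T$, by
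\[
\ell p(M)E=-\ell p'(M)\quad(\deg p<N),\qquad T_j=\ell\prod_{i\ne j}(M-\lambda_i).
\]
With $\mathbf 1=(1,\dots,1)^T$, we have $\Ker E^k=\Ran(b,\dots,M^{k-1}b)$ and
\[
EM-ME=I-b\mathbf 1^TT,\qquad TM=\diag(\lambda_j)\,T,\qquad Tb=\mathbf 1 .
\]
Moreover
\begin{equation}\label{rows}
\mathbf 1^TTE^k=(-1)^k\ell\chi^{(k+1)}(M).
\end{equation}
Adding a multiple of $I$ to $M$ changes none of $\ell$, $E$, $T$.
\end{lemma}

\begin{proof}
For $\deg p<N$, the number $a=\ell p(M)b$ is the coefficient of $z^{N-1}$ in $p$. Hence the matrix $(\ell M^{i+j}b)_{0\le i,j<N}$ is invertible. The rows $\ell M^i$, $i<N$, therefore form a basis, and $E$ is well defined. The same observation gives $Tb=\mathbf 1$, and $E^kM^jb=0$ for $j<k$. Since $E^k$ has rank $N-k$ for $k\le N$, this identifies its kernel.

By the Cayley--Hamilton theorem, $T_jM=\lambda_jT_j$ and $p(M)M=(zp-a\chi)(M)$. The polynomial $zp-a\chi$ has degree less than $N$, so
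\[
\ell p(M)(EM-ME)=\ell\big(-zp'+(zp-a\chi)'\big)(M)=\ell p(M)\big(I-b\ell\chi'(M)\big).
\]
Finally $\sum_jT_j=\ell\chi'(M)$, which gives the commutator formula and \eqref{rows}. The last assertion follows by translating the variable $z$.
\end{proof}

\begin{lemma}\label{lemU}
Condition {\rm(U)} implies \eqref{kal}. Under {\rm(S)}, the converse holds in each of two cases:
\begin{enumerate}
\item[\rm(i)] $g$ is injective on finite sums of eigenvectors of $L$;
\item[\rm(ii)] no non-zero difference of eigenvalues of $A$ is a difference of eigenvalues of $L$.
\end{enumerate}
\end{lemma}

\begin{proof}
By the Hautus test, \eqref{kal} fails exactly when $\Ker B^T$ contains an eigenvector $e$ of $A^T$. Then $\Phi=e\phi_1$ violates (U).

Now assume \eqref{kal}, and let $\Phi$ satisfy the hypotheses in (U). Its components $\Phi_\mu\in\Ker(L-\mu)$ satisfy $A^T\Phi_\mu=(\lambda-\mu)\Phi_\mu$. So finitely many are non-zero, and at most one in case (ii). By (S), $\Ker g$ contains no eigenvector of $L$. In both cases we get $B^T\Phi=0$. Hence $B^T\Phi_\mu=0$, and $\Phi_\mu=0$, for every $\mu$.
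\end{proof}

The next lemma is the quantitative form in which we use (S).

\begin{lemma}\label{lemS}
Assume {\rm(S)}. Let $\beta\in\mathbb R$, $u,p\in H_1$ and $\eta\in Z$ satisfy
\[
i\beta u-p=f_1,\qquad i\beta p+Lu+g^*\eta=f_0\in H_0 .
\]
Then $\|p\|_{H_0}\le C\big(\|f_1\|_{H_1}+\|f_0\|_{H_0}+\|\eta\|_Z+\|gp\|_Z\big)$, with $C$ independent of $\beta$.
\end{lemma}

\begin{proof}
The scalar generator has a uniformly bounded resolvent on $i\mathbb R$. So there is $\psi\in H_1$ with
\[
(L-\beta^2-i\beta g^*g)\psi=p,\qquad \|\psi\|_{H_1}+|\beta|\|\psi\|_{H_0}\le C\|p\|_{H_0}.
\]
Pairing with $\psi$ and taking imaginary parts gives $|\beta|\|g\psi\|_Z\le C\|p\|_{H_0}$. On the other hand, eliminating $u$ yields
\[
(L-\beta^2+i\beta g^*g)p=i\beta f_0-Lf_1+i\beta g^*(gp-\eta).
\]
We pair this with $\psi$. The left side becomes $\|p\|_{H_0}^2$, and the bounds on $\psi$ give the claim.
\end{proof}

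For Theorem \ref{T3} we must observe several spectral windows at once. The following statement is in the spirit of \cite{Kov}, and of \cite{Teb,Niu} for distinct speeds.

\begin{lemma}\label{lemW}
In the setting of Theorem \ref{T3}, fix $R>0$. Let $(w_n)$ be bounded in $L^2(\Omega)$. Suppose that each $w_n$ lies in the spectral subspace of $\sqrt L$ for a union of $N$ intervals of length $R$, which may depend on $n$. If $w_n\to0$ in $L^2(\omega)$, then $w_n\to0$ in $L^2(\Omega)$.
\end{lemma}

\begin{proof}
It suffices to argue along a subsequence, and we omit $n$. We group the intervals whose mutual distances stay bounded. This gives an orthogonal sum $w=\sum w^i$, where the spectrum of $w^i$ lies at bounded distance from a number $k_i\ge1$, and $|k_i-k_j|\to\infty$ for $i\ne j$. In particular
\[
\|(L-k_i^2)w^i\|+\|w^i\|_{H_1}\le Ck_i .
\]
Take $0\le a\in C_c^\infty(O)$ equal to $1$ on an open set $O_1\supset\overline{\omega_0}$. Multiplication by $a$ preserves $D(L)$, and $[a,L]$ is of first order. Hence
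\[
(k_i^2-k_j^2)\langle aw^i,w^j\rangle=\langle[a,L]w^i,w^j\rangle+O(k_i+k_j)=O(k_i+k_j).
\]
The cross terms in $\langle aw,w\rangle$ thus tend to zero. It follows that each $w^i\to0$ in $L^2(O_1\cap\Omega)$.

Fix $i$, and write $w,k$ for $w^i,k_i$. If $k$ stays bounded, $w$ remains in a finite-dimensional space of real analytic functions, so $w\to0$. Suppose $k\to\infty$. The operator $P=(L-k^2)/k$ is uniformly bounded on the spectral subspace containing $w$. We claim that $\varphi P^jw\to0$ for every $j$ and every real $\varphi\in C_c^\infty(O_1)$. Indeed,
\[
\|\varphi P^{j+1}w\|^2=\big\langle P^jw,\ \varphi^2P^{j+2}w+k^{-1}[L,\varphi^2]P^{j+1}w\big\rangle .
\]
The second factor is bounded in $L^2$ and supported in $\operatorname{supp}\varphi$, so the claim follows by induction. On the same subspace $\sqrt L-k=P/2+O(1/k)$. Therefore
\[
e^{it(\sqrt L-k)}w=\sum_j\frac{(it/2)^j}{j!}P^jw+o(1)\longrightarrow0\quad\text{in }L^2(\omega_0),
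\]
uniformly on $[0,\tau]$. Now \eqref{obs} gives $w\to0$.
\end{proof}

\section{Proof of the main results}

We treat the three theorems together as far as possible. On a mode of eigenvalue $\mu$, the system is an ordinary differential equation
\begin{equation}\label{ode}
U''+MU=Bf,
\end{equation}
where $M=\mu+A$ or $M=M(\mu)$. In every case we have real matrices satisfying
\begin{equation}\label{frame}
EB=0,\quad E^\kappa=0,\quad EM-ME=I-B\hK T,\quad TM=ST,\quad TB=\hB ,
\end{equation}
with $\hB$, $\hK$ and $\kappa$ independent of $\mu$. They are chosen as follows.
\begin{itemize}
\item \emph{Case I} (Theorems \ref{T1}(a) and \ref{T2}). We use Lemma \ref{lemE}, with $T=I$, $S=M$, $\hB=B$ and $\hK=K$.
\item \emph{Case II} (Theorems \ref{T1}(b) and \ref{T3}). We use Lemma \ref{lemone}, with $S=\diag(\lambda_j)$, $\hB=\hK^T=\mathbf 1$ and $\kappa=N$.
\end{itemize}
Set
\[
Y_k=T(cE\partial_t)^ke^{cE\partial_t}U,\qquad 0\le k<\kappa .
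\]
Apart from the compensator, each of our feedbacks reads $v=-g\hB^TY_0'$. In Case II this follows from \eqref{rows} and Taylor's formula.

\begin{proposition}\label{aux}
For smooth solutions of \eqref{ode},
\begin{equation}\label{ext}
\begin{aligned}
Y_0''+SY_0+cY_0'&=\hB f+c\hB\hK\sum_{j=0}^{\kappa-1}\frac{(-1)^j}{(j+1)!}Y_j',\\
Y_k''+SY_k+cY_k'&=c(\hB\hK-k)Y_{k-1}',\qquad 1\le k<\kappa .
\end{aligned}
\end{equation}
\end{proposition}

\begin{proof}
Since $EB=0$, the commutator relation gives $[E^j,M]=(j-B\hK T)E^{j-1}$ for $j\ge1$. For a power series $p$, put $\tilde p(z)=(p(z)-p(0))/z$. Then
\[
Tp(E)M=STp(E)+Tp'(E)-\hB\hK T\tilde p(E),\qquad Tp(E)B=p(0)\hB .
\]
All sums are finite because $E$ is nilpotent. Take $p_k(z)=(\sigma z)^ke^{\sigma z}$, where $\sigma=c\partial_t$ commutes with all matrices. We have
\[
p_k'=\sigma p_k+k\sigma p_{k-1},\qquad \tilde p_k=\sigma p_{k-1}\quad(k\ge1),\qquad \tilde p_0=\sigma\sum_{j\ge0}\frac{(-1)^j}{(j+1)!}\,p_j .
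\]
Applying $Tp_k(E)$ to \eqref{ode} gives \eqref{ext}.
\end{proof}

The $Y_k$ are functions of the state $x=(U,U')$ alone. To see this, let $\mathsf M(U,V)=(V,-MU)$, and let $E$ and $T$ act on both entries. The control enters $\partial_t^jx$ only through the matrices $M^iB$ with $i<j$, and these are annihilated by $E^j$. So $E^j\partial_t^jx=E^j\mathsf M^jx$, and
\[
(Y_k,Y_k')=J_kx,\qquad J_k=\sum_{j=k}^{\kappa-1}\frac{c^j}{(j-k)!}\,TE^j\mathsf M^j .
\]
By approximation, $J=(J_0,\dots,J_{\kappa-1})$ maps solutions of \eqref{ode} to solutions of \eqref{ext} for every $f\in L^2_{\rm loc}$.

We now let all these matrices act mode by mode, keeping the same letters. Put $\EE=D(S^{1/2})\times\HH_0$, with squared norm $\|S^{1/2}Y\|^2+\|V\|^2$. In Theorem \ref{T2}, where $S=L+A$ need not be self-adjoint, we put $\EE=\HH_1\times\HH_0$. Let $X$ be the space of mode sequences $x$ for which
\begin{equation}\label{Xgen}
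\sum_{k=0}^{\kappa-1}\|TE^k\mathsf M^kx\|_\EE^2<\infty .
\end{equation}
This quantity does not depend on $c$. For each $c>0$ it is equivalent to $\|Jx\|_{\EE^\kappa}^2$, since the scalar coefficients in the $J_k$ form an invertible triangular matrix.

\begin{proposition}\label{space}
The map $J$ is injective on every mode. It therefore identifies $X$ with a closed subspace of $\EE^\kappa$. When $M=\mu+A$, the norms \eqref{X} and \eqref{Xgen} are equivalent.
\end{proposition}

\begin{proof}
The equation $Jx=0$ means that $TE^k\mathsf M^kx=0$ for all $k$. In Case I, $k=0$ gives $x=0$. In Case II, Proposition \ref{aux} with $f=0$ shows that $\Ker J$ is invariant under $\mathsf M$. If non-trivial, it contains an eigenvector $(e,se)$ with $Me=-s^2e$, and $s\ne0$ because $M$ is invertible. Then $TE^{N-1}e=0$, and \eqref{rows} gives $\ell e=0$. Hence $\ell M^ie=0$ for all $i$, so $e=0$, a contradiction.

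Let $M=\mu+A$. Then $E$ and $T$ do not depend on $\mu$. In the variables $x=(\sqrt\mu\,U,V)$ we have
\[
\mathsf M=\mu^{1/2}\mathsf R+\mu^{-1/2}\mathsf A,\qquad \mathsf R(x_1,x_2)=(x_2,-x_1),\quad \mathsf A(x_1,x_2)=(0,-Ax_1).
\]
Since $\Ker E^k=\VV_k$, the norm \eqref{X} on this mode is equivalent to $[x]=\sum_k\mu^{k/2}|E^kx|$, uniformly in $\mu$. A product of factors $\mathsf R$ and of $j\le k$ factors $\mathsf A$ maps $\VV_{k-j}^2$ into $\VV_k^2$. Its composition with $E^k$ is therefore bounded by $C|E^{k-j}x|$. Expanding $\mathsf M^k$, we get for $\mu\ge1$
\[
\sum_k|TE^k\mathsf M^kx|=\sum_k\mu^{k/2}|TE^kx|+O(\mu^{-1/2}[x]).
\]
The kernels of the $TE^j$ have zero intersection. This is trivial in Case I, and in Case II the rows \eqref{rows} with $k<N$ form a basis. Thus $|E^kx|\le C\sum_{j\ge k}|TE^jx|$, and the sum on the right is equivalent to $[x]$. This proves the equivalence for large $\mu$. Injectivity covers the finitely many other modes.
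\end{proof}

Write $y=(y_k)=((Y_k,V_k))\in\EE^\kappa$. With $f=-g^*g\hB^TY_0'$, system \eqref{ext} becomes
\[
y'=\mathbb A_cy,\qquad \mathbb A_c=\diag(\mathcal A_0,\mathcal A_1,\dots,\mathcal A_1)+c\,\mathbb P .
\]
Here $\mathbb P$ is bounded and independent of $c$, and
\[
\mathcal A_0(Y,V)=(V,\,-SY-\hB g^*g\hB^TV),\qquad \mathcal A_1(Y,V)=(V,-SY),
\]
with their natural domains. If $S$ is self-adjoint and positive definite, $\mathcal A_0$ generates a contraction semigroup and $\mathcal A_1$ a unitary group.

\begin{proposition}\label{wp}
Let $c>0$, $x_0\in X$ and $w\in L^2_{\rm loc}([0,\infty);Z^m)$. The system with $v=-g\hB^TY_0'+w$ has a unique solution in $X$, and for every $\tau>0$
\begin{equation}\label{adm}
\sup_{[0,\tau]}\|x\|_X+\|v\|_{L^2(0,\tau)}\le C\big(\|x_0\|_X+\|w\|_{L^2(0,\tau)}\big).
\end{equation}
If $w=0$, then $Jx(t)=e^{t\mathbb A_c}Jx_0$.
\end{proposition}

\begin{proof}
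For self-adjoint positive definite $S$, the equation $Y''+SY+\hB g^*g\hB^TY'=\hB g^*w$ is well posed in $\EE$, and $g\hB^TY'\in L^2_{\rm loc}$; see \cite{WT}. The estimates come from the identity
\[
\frac12\frac d{dt}\|(Y,Y')\|_\EE^2+\|g\hB^TY'\|^2=\re\langle w,g\hB^TY'\rangle .
\]
These properties persist under bounded perturbations of the generator, such as $c\mathbb P$ and, in Theorem \ref{T2}, the terms containing $A$. So \eqref{ext}, with $f=g^*v$ and $v=-g\hB^TY_0'+w$, has a unique solution $y$ with $y(0)=Jx_0$. It satisfies the analogue of \eqref{adm}.

On each mode, solve \eqref{ode} from $x_0$ with this same $f$. Its image under $J$ solves the same ordinary differential equation as the corresponding mode of $y$, with the same initial value. Hence $y=Jx$, and $x$ is a solution in $X$. Conversely, $J$ maps any solution in $X$ to such a $y$, which proves uniqueness.
\end{proof}

The next proposition contains the decay mechanism. It uses no algebraic relation between $S$, $\hB$ and $\hK$.

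\begin{proposition}\label{core}
Let $S$ be self-adjoint and positive definite. Assume that every sequence $(Y_n,V_n)\in D(\mathcal A_0)$ that is bounded in $\EE$, and every real sequence $\beta_n$, satisfy
\begin{equation}\tag{Q}
(i\beta_n-\mathcal A_0)(Y_n,V_n)\to0\ \text{ in }\EE\qquad\Longrightarrow\qquad \hB^TV_n\to0\ \text{ in }H_0^m .
\end{equation}
Let $0<\theta<1/2$. Then $\|e^{t\mathbb A_c}\|\le C_ce^{-\theta ct}$ for all sufficiently small $c>0$.
\end{proposition}

\begin{proof}
We claim that there are $c_0,\gamma>0$ such that
\begin{equation}\label{res}
\|(s-\mathbb A_c)y\|\ge\gamma c\|y\|\qquad\text{for }0<c\le c_0,\quad \re s\ge-\theta c,\quad y\in D(\mathbb A_c).
\end{equation}
Grant this. The half-plane $\re s\ge-\theta c$ is connected and meets the resolvent set, so by \eqref{res} it lies in the resolvent set. The resolvent is bounded there, and the Gearhart--Pr\"uss theorem \cite{Pr} gives the conclusion.

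If \eqref{res} fails, there are sequences, whose index we omit, such that
\begin{equation}\label{contra}
c\to0,\qquad s=cr+i\beta,\quad r\ge-\theta,\qquad \|y\|=1,\qquad \|(s-\mathbb A_c)y\|=o(c).
\end{equation}

(i) Since $\mathbb A_0$ is dissipative, $r\le\|\mathbb P\|+o(1)$. Thus $r$ is bounded and $(i\beta-\mathbb A_0)y\to0$. The dissipation identity for $\mathcal A_0$ and (Q) give
\begin{equation}\label{small}
g\hB^TV_0\to0,\qquad \hB^TV_0\to0 .
\end{equation}

(ii) For each $k$ we have $i\beta Y_k-V_k\to0$ in $D(S^{1/2})$, and
\[
i\beta V_k+SY_k+\delta_{k0}\hB g^*g\hB^TV_0\to0\quad\text{in }\HH_0 .
\]
Pairing with $Y_k$ and using \eqref{small}, we obtain $\|S^{1/2}Y_k\|^2=\|V_k\|^2+o(1)$. Consequently
\begin{equation}\label{equi}
\|y_k\|_\EE^2=2\|V_k\|^2+o(1).
\end{equation}

(iii) Pair the block $k=0$ of $(s-\mathbb A_c)y$ with $y_0$, take real parts and divide by $c$. This gives
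\[
r\|y_0\|_\EE^2+\|V_0\|^2+c^{-1}\|g\hB^TV_0\|^2=\re\Big\langle\hK\sum_j\frac{(-1)^j}{(j+1)!}V_j,\ \hB^TV_0\Big\rangle+o(1).
\]
The right side tends to zero by \eqref{small}. By \eqref{equi}, $(1-2\theta)\|V_0\|^2\le o(1)$. The same computation on a block $k\ge1$ gives
\[
(1-2\theta)\|V_k\|^2\le C\|V_{k-1}\|+o(1).
\]
By induction all the $V_k$ tend to zero. Then \eqref{equi} gives $y\to0$, contradicting \eqref{contra}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
By Propositions \ref{space}--\ref{core}, it suffices to verify (Q). The bound on $v$ then follows from \eqref{adm} on successive unit intervals.

Here $S=L+\widehat A$. In case (a), $\widehat A=A$. In case (b), $\widehat A=\diag(\alpha_j)$, where the $\alpha_j$ are the eigenvalues of $A$. Take a sequence as in (Q). Dissipation gives $g\hB^TV_n\to0$. Apply Lemma \ref{lemS} to the components of $(\hB^TY_n,\hB^TV_n)$, with $\eta=\hB^T\hB g\hB^TV_n$. We obtain
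\begin{equation}\label{high}
\|\hB^TV_n\|\le C\|\widehat AY_n\|_{\HH_0}+o(1).
\end{equation}
We may argue along subsequences. If $|\beta_n|\to\infty$, then $\|Y_n\|_{\HH_0}=O(1/|\beta_n|)$ and we are done.

Otherwise, assume that $\beta_n\to\beta$ and $Y_n\rightharpoonup Y$ in $\HH_1$. Then $V_n\to i\beta Y$ weakly in $\HH_1$ and strongly in $\HH_0$, and
\[
(L+\widehat A)Y=\beta^2Y,\qquad \beta g\hB^TY=0 .
\]
We need $\beta\hB^TY=0$, so we may suppose $\beta\ne0$. In case (a), (U) gives $Y=0$. In case (b), the Hautus test provides vectors $e_j$ with $A^Te_j=\alpha_je_j$ and $b^Te_j=1$. Put $\Phi=\sum_je_jY^{(j)}$, where the $Y^{(j)}$ are the components of $Y$. Then $(L+A^T)\Phi=\beta^2\Phi$ and $b^T\Phi=\hB^TY$. Condition (U) gives $\Phi=0$, hence $\hB^TY=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
If $(L+A^T)\Phi=-\bar s^{\,2}\Phi$, then $\Phi$ has finitely many modes, and every solution of \eqref{sys} satisfies
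\begin{equation}\label{inv}
\frac d{dt}\langle sU+U',\Phi\rangle=s\langle sU+U',\Phi\rangle+\langle v,gB^T\Phi\rangle .
\end{equation}
Suppose that (U) fails for $\lambda$ and $\Phi$. Choose $s$ with $-\bar s^{\,2}=\lambda$ and $\re s\ge0$. By \eqref{inv}, no control drives $(0,\Phi)$ weakly to zero. From now on we assume (U).

(i) \emph{Only finitely many modes are unstable.} Consider $\mathbb A_c$ with $S=L+A$ replaced by $L$, keeping $B$ and $K$. By \eqref{high} with $\widehat A=0$, condition (Q) holds. We fix $c>0$ so small that this operator generates an exponentially stable semigroup. The true generator differs from it by the compact operator $(Y_k,V_k)\mapsto(0,-AY_k)$, so the two semigroups differ by compact operators.

Restricting to the closed invariant subspace $JX$, we see that the closed-loop semigroup on $X$, with $w=0$, is quasi-compact. By \cite[Section V.3]{EN} there is an invariant splitting $X=X_u\oplus X_s$. The space $X_u$ is finite-dimensional, and the semigroup is $O(e^{-3\varepsilon t})$ on $X_s$, for some $0<\varepsilon<1/2$. By \eqref{adm}, $w$ acts through an admissible control operator \cite[Chapter 4]{TW}. Hence
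\[
x_u'=A_ux_u+B_uw
\]
with $B_u:Z^m\to X_u$ bounded. Summing \eqref{adm} over unit intervals also gives
\begin{equation}\label{xs}
\|x_s(t)\|^2\le Ce^{-4\varepsilon t}\|x_s(0)\|^2+C\int_0^te^{-4\varepsilon(t-t')}\|w(t')\|^2\,dt' .
\end{equation}

(ii) \emph{The pair $(A_u,B_u)$ is controllable.} Otherwise the Hautus test gives a number $s$ and a non-zero continuous functional $\zeta$ on $X$ such that $\zeta(x(t))=e^{st}\zeta(x(0))$ for every $w$.

Consider any solution of \eqref{sys} with finitely many initial modes and $v\in C_c^\infty((0,\infty);Z^m)$. Its image under $J$ solves \eqref{ext} with a source that is smooth in time with values in $\HH_{-1}$ and vanishes near $t=0$. The image is thus smooth with values in $(\HH_0\times\HH_{-1})^\kappa$ and, by the equation, with values in $\EE^\kappa$. So this solution is the closed-loop solution for the continuous input $w=v+gB^TY_0'$, and the identity for $\zeta$ applies to it.

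With $v=0$, we find that the restriction of $\zeta$ to each mode is zero or a left eigenvector of $\mathsf M$ for the eigenvalue $s$. The latter requires $-s^2-\mu_n\in\sigma(A)$, which holds for finitely many $n$. Therefore
\[
\zeta(U,V)=\langle sU+V,\Phi\rangle,\qquad (L+A^T)\Phi=-\bar s^{\,2}\Phi,\qquad \Phi\ne0 .
\]
With arbitrary $v$, \eqref{inv} now gives $gB^T\Phi=0$, contrary to (U).

From now on we restrict $w$ to a finite-dimensional subspace of $Z^m$ on which $B_u$ has the same range.

(iii) \emph{The signal $gU$ observes $X_u$.} Let $(U_0,sU_0)$ be an eigenvector of $A_u$ with $gU_0=0$. The feedback vanishes on the solution $e^{st}U_0$, so $(L+A+s^2)U_0=0$. The finitely many components $U_\mu\in\Ker(L-\mu)$ of $U_0$ satisfy $AU_\mu=-(s^2+\mu)U_\mu$. These eigenvalues of $A$ are distinct and $A$ commutes with $g$, so each $gU_\mu=0$. By (S) we get $U_0=0$, a contradiction.

Let $\Pi$ be the orthogonal projection of $Z^N$ onto the finite-dimensional space $\{gU:(U,V)\in X_u\}$, and put $\mathsf Cx=\Pi gU$. We have shown that $(A_u,\mathsf C|_{X_u})$ is observable.

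(iv) \emph{The compensator.} Choose $F_1,F_2$ so that $A_u+B_uF_1$ and $A_u-F_2\mathsf C$ have their spectra in $\re s<-1$. By \eqref{xs}, time invariance and the Riesz representation theorem,
\[
\mathsf Cx_s=h*w+O(e^{-2\varepsilon t}\|x_s(0)\|)
\]
for a matrix kernel with $e^{2\varepsilon t}h\in L^2(0,\infty)$. In particular $e^{\varepsilon t}h\in L^1$. Given $\delta>0$, choose $h_1$, equal to $e^{-t}$ times a matrix polynomial, with $\|e^{\varepsilon t}(h-h_1)\|_{L^1}\le\delta$.

Realize $h_1$ as the impulse response of a finite-dimensional filter with spectrum $\{-1\}$. Feed this filter with $w$ and call its output $o$. Add the observer
\[
\hat x'=A_u\hat x+B_uw+F_2(\mathsf Cx-o-\mathsf C\hat x),\qquad w=F_1\hat x .
\]
The filter and the observer together have the form \eqref{dyn}. The loop reduces to a linear Volterra equation for $w$, so it is well posed.

Put $e=x_u-\hat x$ and $z=\mathsf Cx_s-o$. Then
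\[
e'=(A_u-F_2\mathsf C)e-F_2z,\qquad \hat x'=(A_u+B_uF_1)\hat x+F_2(\mathsf Ce+z).
\]
For initial data of norm at most one, $z=(h-h_1)*w+O(e^{-\varepsilon t})$. Hence, for all $\tau$,
\[
\sup_{[0,\tau]}e^{\varepsilon t}|w|\le C_\delta+C_1\delta\sup_{[0,\tau]}e^{\varepsilon t}|w| ,
\]
where $C_1$ is independent of $\delta$, and neither constant depends on $\tau$. Taking $C_1\delta<1$ gives $w=O(e^{-\varepsilon t})$. The same bound follows for $z$, $e$, $\hat x$ and the state of the filter, and by \eqref{xs} for $x_s$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
By the Bauer--Fike theorem, each eigenvalue $\lambda_j(\mu)$ of $M(\mu)$ lies within $\|A\|$ of some $\rho_i(\sqrt\mu)^2$. So the $\lambda_j(\mu)$ tend to infinity with $\mu$, and $S$ is positive definite. Moreover $\sqrt{\lambda_j(\mu)}$ lies at bounded distance from some $\rho_i(\sqrt\mu)$.

Take a sequence as in (Q). Dissipation gives $g\hB^TV_n\to0$. Since $g$ is bounded on $H_0$, it follows that $(i\beta_n-\mathcal A_1)(Y_n,V_n)\to0$. Let $\Pi_n$ be the spectral projection of $S^{1/2}$ for $[|\beta_n|-1,|\beta_n|+1]$. The spectral theorem gives $V_n-\Pi_nV_n\to0$.

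The function $w_n=\hB^T\Pi_nV_n$ contains only modes with $\big|\rho_i(\sqrt\mu)-|\beta_n|\big|\le C$ for some $i$. Since $\inf\rho_i'>0$, these values of $\sqrt\mu$ lie in $N$ intervals of fixed length. Lemma \ref{lemW} gives $w_n\to0$, which proves (Q).

Propositions \ref{wp} and \ref{core} now give well-posedness and \eqref{decay}. The last two assertions of the theorem are deduced from \eqref{decay} in Proposition \ref{optX}.
\end{proof}

\section{Examples of application}

Throughout, $\Omega$ is a smooth bounded connected domain.

\begin{example}[Interior controls]
Let $L$ be the Dirichlet Laplacian, and let $g$ be the restriction to an open set satisfying the geometric control condition. Then (S) holds \cite{BLR}. Finite sums of eigenfunctions are real analytic, so Lemma \ref{lemU}(i) applies. Thus, \emph{for every real matrix $A$, Kalman's condition is necessary and sufficient for exponential stabilization by a local controller of the form \eqref{dyn}}.

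The same reasoning applies to clamped plates, and to Kelvin--Voigt damping $g=\sqrt a\,\nabla$ with continuous $a\ge0$, whenever (S) holds. In \cite{RZ} the symmetric systems with viscous and Kelvin--Voigt damping have the rates $t^{-1/2}$ and $t^{-1/4}$.
\end{example}

\begin{example}[Boundary controls]
Let $\partial\Omega$ be the union of two disjoint non-empty closed sets $\Gamma_0,\Gamma_1$. Let $H_1=\{u\in H^1(\Omega):u|_{\Gamma_0}=0\}$, with norm $\|\nabla u\|_{L^2}$, and let $g$ be the trace on $\Gamma_1$. Assume (S); see \cite{BLR} for geometric conditions. If \eqref{kal} holds, Lemma \ref{lemU}(ii) gives (U) for $(\epsilon A,B)$, for all but countably many real $\epsilon$.

For two equations, take a positive semi-definite $A=\left(\begin{smallmatrix}a_1&\alpha\\ \alpha&a_2\end{smallmatrix}\right)$ with $\alpha\ne0$, and $B=(1,0)^T$. One may choose $E=\left(\begin{smallmatrix}0&-1/\alpha\\0&0\end{smallmatrix}\right)$. The closed loop is
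\[
\begin{cases}
u''-\Delta u+a_1u+\alpha y=0,\qquad y''-\Delta y+a_2y+\alpha u=0&\text{in }\Omega,\\
u=y=0&\text{on }\Gamma_0,\\
\partial_\nu u+u'-c\alpha^{-1}y''=0,\qquad \partial_\nu y=0&\text{on }\Gamma_1 .
\end{cases}
\]
Under (U) and for small $c>0$, it is exponentially stable for $(u,u')\in H_1\times H_0$ and $(y,y')\in H_2\times H_1$. This space contains the domain of the generator for $c=0$, on which the general theorem of \cite{RZ} gives the rate $t^{-1/3}$.
\end{example}

\begin{example}[Cascades]
Consider
\[
u_1''+Lu_1=g^*v,\qquad u_k''+Lu_k+u_{k-1}=0\quad(2\le k\le N).
\]
The matrix $A$ is nilpotent, so (S) implies (U) by Lemma \ref{lemU}(ii). Under (S) alone, and for small $c>0$, the feedback
\[
v=-N\,g\sum_{k=0}^{N-1}\binom{N-1}{k}(-c)^k\,\partial_t^{k+1}u_{k+1}
\]
gives exponential stability for $(u_k,u_k')\in H_k\times H_{k-1}$.

Here velocity feedback can fail altogether. For $N=2$, $g=I$ and $v=-k_1u_1'-k_2u_2'$ with real gains, the characteristic polynomial of a mode is
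\[
s^4+k_1s^3+2\mu s^2+(k_1\mu-k_2)s+\mu^2 .
\]
Its third Hurwitz determinant equals $-k_2^2$. So no mode is asymptotically stable, whatever the gains.
\end{example}

\begin{example}[Different speeds]\label{exspeed}
In Theorem \ref{T3}, let $M_0$ be a polynomial in $\mu$ and $b=(1,0,\dots,0)^T$. Suppose that $a_{j+1,j}\ne0$ for all $j<N$, and $a_{ij}=0$ for $i>j+1$. Kalman's condition then holds for every $\mu$, and
\[
\ell_\mu=(0,\dots,0,1)\Big/\prod_ja_{j+1,j}.
\]
So if the spectra of the $M(\mu_n)$ are positive, the chain is stabilized by a constant-coefficient differential operator acting in $\omega$. The speeds may be equal or distinct. The matrices in \eqref{Xgen} grow polynomially in $\mu$, so $X\supset\HH_p\times\HH_p$ for some $p$.

For instance, let $a>0$ and $0<\alpha^2<a\mu_1^2$. For small $c>0$, the system
\[
\begin{cases}
u''-\Delta u+\alpha y+1_\omega\big(2u'+\alpha^{-1}(1-a)\Delta y'-2c\alpha^{-1}y''\big)=0,\\
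y''-a\Delta y+\alpha u=0,
\end{cases}
\]
with Dirichlet conditions, is exponentially stable in $X$. If $a\ne1$, the two eigenvalues of $M(\mu)$ differ by a quantity of order $\mu$. Then \eqref{Xgen} says that $(u,u')\in H_1\times H_0$ and $(y,y')\in H_3\times H_2$.
\end{example}

\section{Optimality of the space and of the order}

\subsection{Optimality}

We first show that, for bounded $g$, no control strategy gives exponential decay of the state and the control outside $X$.

\begin{proposition}\label{optX}
Assume either {\rm(S)}, {\rm(U)} and that $g$ is bounded on $H_0$, or the hypotheses of Theorem \ref{T3}. Then $X$ is continuously embedded in the energy space. For a state $x_0$ of finite energy, the following are equivalent:
\begin{enumerate}
\item[\rm(i)] $x_0\in X$;
\item[\rm(ii)] an $L^2$ control brings $x_0$ to rest in finite time;
\item[\rm(iii)] there are $\varepsilon>0$ and a control with $e^{\varepsilon t}v\in L^2(0,\infty;Z^m)$ for which $x(t)=O(e^{-\varepsilon t})$ in the energy space.
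\end{enumerate}
\end{proposition}

\begin{proof}
We use Russell's principle \cite{R78}. Let $\mathcal T(t)z$ be the stabilized solution starting from $z\in X$, with the compensator, if any, initially at zero. The time reversal $\mathcal R(U,V)=(U,-V)$ is an isometry of $X$. Choose $\tau$ with $\|\mathcal T(\tau)\|<1$. The function
\[
x(t)=\mathcal T(t)z-\mathcal R\,\mathcal T(\tau-t)\,\mathcal R\,\mathcal T(\tau)z
\]
solves the controlled system with $\|v\|_{L^2(0,\tau)}\le C\|z\|_X$. It satisfies $x(\tau)=0$ and $x(0)=(I-(\mathcal R\mathcal T(\tau))^2)z$. The last operator is invertible, so (i) implies (ii). Solving backward from $t=\tau$ in the energy space gives the continuous embedding. Clearly (ii) implies (iii).

Assume (iii). On the mode $\mu_n$, the homogeneous system \eqref{ext} generates a group of norm at most $\exp\big(C(c+\mu_n^{-1/2})|t|\big)$. Since $X$ does not depend on $c$, we may take $c$ small and $n$ large so that this is at most $e^{\varepsilon|t|/2}$. Let $x_n$ and $f_n$ be the $n$-th coefficients of $x$ and $g^*v$. Solve backward from time $t$ and let $t\to\infty$, with $n$ fixed. We obtain
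\[
\|Jx_n(0)\|^2\le C\Big(\int_0^\infty e^{\varepsilon t/2}|f_n|\,dt\Big)^2\le C\int_0^\infty e^{2\varepsilon t}|f_n|^2\,dt .
\]
The right side is summable in $n$, because $g^*$ is bounded into $H_0$. Hence $x_0\in X$.
\end{proof}

The feedback of Theorem \ref{T1} has order $\kappa$ in time. A spectral argument gives a lower bound for the order, even when the control acts everywhere.

\begin{proposition}\label{optp}
Let $Z=H_0$, $g=I$ and $v=-\sum_{k=0}^pK_k\partial_t^kU$, with constant matrices $K_k$ and $mp<N$. Then \eqref{sys} has non-zero solutions $e^{s_nt}e_n\phi_n$, $e_n\in\CC^N$, with $\re s_n\to0$.
\end{proposition}

\begin{proof}
Put $F(z,s)=\det\big(z+A+B\sum_kK_ks^k\big)$. A solution of the stated form exists when $F(s^2+\mu_n,s)=0$. The polynomial $F$ is monic of degree $N$ in $z$. In a suitable basis only $m$ rows of the matrix depend on $s$, so $F(0,s)$ has degree at most $mp$.

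The $N$ roots in $z$ have Puiseux expansions at $s=\infty$, and are holomorphic for large $\operatorname{Im}s$. Their product is $O(|s|^{mp})$. One of them therefore satisfies $z(s)=O(|s|^{mp/N})=o(|s|)$.

Fix $\varepsilon>0$. For large $n$, on the circle $|s-i\sqrt{\mu_n}|=\varepsilon$ we have $|s^2+\mu_n|\ge\varepsilon\sqrt{\mu_n}>|z(s)|$. By Rouch\'e's theorem, the equation $s^2+\mu_n=z(s)$ has a root inside this circle.
\end{proof}

So, among such feedbacks, the order in Theorem \ref{T1} cannot in general be lowered when $\kappa=\lceil N/m\rceil$. This is always the case for one control, and it is the generic case for several.

\subsection{Conclusion}

Under scalar exponential stability, the uniqueness condition (U) is necessary and sufficient for exponential stabilization of \eqref{sys} by a local controller, for every real coupling matrix. The price is one derivative for each step of coupling between the control and the component. For bounded control operators this price cannot be avoided. We leave the following questions open.
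\begin{enumerate}
\item Our explicit rate is close to $c/2$ with $c$ small. What is the best rate of a local feedback, and can it reach that of the scalar equation?
\item Does Theorem \ref{T3} extend to several controls and non-real spectra, with a local controller in all cases?
\item Is there an analogue of \eqref{comm} for matrices $A(x)$ supported away from the control region?
\item What decay remains when the higher derivatives are replaced by filtered approximations?
\end{enumerate}

\end{document}
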